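# Activized Learning in Batches: Two Rounds and Θ(d) More Labels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much interaction is needed to turn an arbitrary passive learning algorithm into an asymptotically better active one. Hanneke (2012) showed that three batches of label requests suffice for every VC class, and asked whether two do. We prove that they do not, even for linear separators, a known data distribution, and a passive algorithm that minimizes empirical risk. In dimension $d$, a third batch of $\Omega(d)$ labels is necessary. Conversely, for every class of VC dimension $d$, a third batch of only $d$ labels suffices, whatever the desired accuracy. We also show that two batches alone achieve label complexity $o(1/\varepsilon)$ for every VC class, and can improve any passive algorithm by any prescribed constant factor.

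## 1. Introduction and Background

An active learner saves labels by letting earlier answers guide later questions. This requires waiting for the answers. When labels come from an annotation service or a laboratory, requests are submitted in batches, and the number of batches can matter as much as the number of labels.

Hanneke (2012) established a very general guarantee on the savings. For every class of finite VC dimension, one procedure converts *any* passive algorithm into an active algorithm whose label complexity is of strictly smaller order, for every nontrivial target and distribution. Such a procedure is called a *universal activizer*. We study the following questions about it.

- Is one opportunity to adapt, that is, two batches, enough for a universal activizer?
- If not, how many labels must be requested after the second batch?
- Which of the advantages of active learning are available with two batches?

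### 1.1 Background

For many simple classes, active learning does not improve the minimax label complexity (Dasgupta, 2005). Hanneke and Yang (2015) characterize when this happens. The picture changes if the target is held fixed as the error $\varepsilon$ tends to zero. Balcan, Hanneke, and Vaughan (2010) proved that active learning then improves on passive learning for every VC class, provided the data distribution is known, and Hanneke (2012) removed that proviso. Yang and Hanneke (2013) extended the result to uniform classification noise. Hanneke, Karbasi, Moran, and Velegkas (2024) classified the optimal fixed-target rates of all concept classes, with no restriction on interaction. Tradeoffs between labels and batches have been studied for particular problems, for instance by Ben-Eliezer, Hopkins, Yang, and Yu (2022).

The closest earlier results are in Hanneke (2012). His basic activizer uses three batches, each allotted a third of the budget. The first shrinks the version space, the second completes several candidate training sets, and the third compares the classifiers trained on them. He also analyzes a two-batch method, which is a universal activizer exactly when every disagreement core has probability zero. That condition already fails for intervals. Section 7 of his paper asks whether some other two-batch method works for every VC class. To our knowledge, the question has remained open.

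### 1.2 Summary of Contributions

- We answer the question negatively. Linear separators in $\mathbb R^{49}$ have no two-batch universal activizer. In $\mathbb R^{17q+49}$, adding a third batch of $q$ labels is still not enough.
- We give a universal activizer whose third batch has at most $d$ labels, where $d$ is the VC dimension. This is optimal up to a constant factor.
- We show that, for every VC class and every constant $\lambda$, two batches of total size $n$ recover the exact labels of $\lambda n$ random examples with high probability, once $n$ is large. This yields any prescribed constant-factor improvement over any passive algorithm, and also label complexity $o(1/\varepsilon)$.

### 1.3 Outline of the Paper

Section 2 gives the definitions. Section 3 treats two batches, and Section 4 presents the new activizer. Section 5 contains the lower bound, which is the main result. Section 6 lists open problems. The longer proofs are in the appendices.

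## 2. Definitions and Notation

We use the realizable model of Hanneke (2012), including its measurability conventions. The concept space $\mathbb C$ is a set of classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $d<\infty$. For a distribution $P$ on $\mathcal X$ and a target $f\in\mathbb C$, let $\mathrm{er}(h)=P(h\ne f)$.

A passive algorithm receives $n$ independent labeled examples. An active algorithm sees an unlimited i.i.d. sequence from $P$ and may request $n$ of the labels. Both may be randomized. We call unlabeled examples *fresh* if they come from a part of the sequence reserved for that one use.

**Definition 1.** An algorithm *achieves label complexity* $\Lambda$ if, for all $f,P,\varepsilon$ and all $n\ge\Lambda(\varepsilon,f,P)$, its output with $n$ labels has expected error at most $\varepsilon$. The pair $(f,P)$ is *nontrivial* for $\Lambda$ if $\Lambda(\varepsilon,f,P)$ is always finite and grows faster than every power of $\log(1/\varepsilon)$. ⋄

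**Definition 2.** An active algorithm *activizes* a passive algorithm $\mathcal A_p$ if the following holds. For every $\Lambda_p$ achieved by $\mathcal A_p$, it achieves some $\Lambda_a$ such that each $(f,P)$ nontrivial for $\Lambda_p$ has a constant $c\geq 1$ with
$$\Lambda_a(c\varepsilon,f,P)=o\big(\Lambda_p(\varepsilon,f,P)\big).$$
A *universal activizer* for $\mathbb C$ is a meta-algorithm that, given any $\mathcal A_p$, activizes it. ⋄

**Definition 3.** An algorithm uses $r$ *batches* if it requests the labels of sets $Q_1,\dots,Q_r$ in turn, where $Q_i$ depends only on the unlabeled data, internal randomness, and the labels of earlier batches. It uses *two batches and $q$ extra labels* if $r=3$ and $|Q_3|\le q$ for every budget. ⋄

Write $\mathrm B(f,r)=\{h\in\mathbb C:\mathrm{er}(h)\le r\}$ and $V[(x,y)]=\{h\in V:h(x)=y\}$. A set of classifiers shatters the empty tuple if it is nonempty.

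We use the standard VC bound (Blumer et al., 1989): for a universal constant $c_0$, with probability at least $1-\delta$, every $h\in\mathbb C$ consistent with $m$ random examples has
$$\mathrm{er}(h)\le \frac{c_0}{m}\big(d\ln(m+1)+\ln(2/\delta)\big).$$

An event holds *with overwhelming probability* if its probability is at least $1-e^{-cn}$ for all large $n$. The constant $c>0$ and the threshold on $n$ may depend on everything except $n$.

### 2.1 Motivating Examples

For thresholds under the uniform distribution on $[0,1]$, a first batch of random examples locates the target to within about $1/n$. A second batch then determines the labels of about $n^2$ points, since only those in the remaining interval need to be requested.

For intervals, the first batch may be entirely negative. If the target has probability zero, a learner must extrapolate to gain anything, by declaring many unrequested points negative. If the target is a narrow interval, that extrapolation is wrong. For a fixed interval the conflict eventually disappears, because the first batch finds a positive point. Our lower bound uses a class in which such conflicts recur at infinitely many scales.

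## 3. Learning with Two Batches

### 3.1 Inferring Labels

We begin with a version of the shattering technique of Hanneke (2012). Let $V$ be the set of classifiers in $\mathbb C$ consistent with $\lfloor n/2\rfloor$ labeled examples. Draw fresh unlabeled $d$-tuples $T_1,\dots,T_n$, and let $T_i^k$ consist of the first $k$ entries of $T_i$. For $0\le k\le d$, put
$$I_k=\{i:V\text{ shatters }T_i^k\}.$$

Call a label $y$ *$k$-plausible* at $x$ if $V[(x,y)]$ shatters $T_i^k$ for at least $\frac34|I_k|$ indices $i$. The rule $\varphi_k$ predicts $y$ at $x$ if $y$ is the only $k$-plausible label, and otherwise abstains.

**Lemma 4.** For every $f\in\mathbb C$ and $P$, there is an index $k^*$ with the following property. For every $\gamma>0$, with overwhelming probability, $\varphi_{k^*}$ is wrong on a set of probability zero and abstains on a set of probability at most $\gamma$. ⋄

This lemma is essentially Hanneke's. Appendix A gives a short proof. The index $k^*$ is unknown, but all the rules are available after the first batch, so the second batch can settle their disputes while it fills in their abstentions.

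> **Subroutine: Label**$(n)$, for $n\ge4(d+1)^2$
>
> 1. *(First batch.)* Request $\lfloor n/2\rfloor$ labels and form $\varphi_0,\dots,\varphi_d$.
> 2. Take fresh points $U_1,\dots,U_{n^2}$ and put $b=\lfloor n/(4(d+1))\rfloor$. Let $L_k$ be the length of the longest prefix on which $\varphi_k$ abstains at most $b$ times.
> 3. *(Second batch.)* For each $k$, request the abstentions of $\varphi_k$ among $U_1,\dots,U_{L_k}$. For each pair of rules, also request the first $U_i$, if any, where they predict opposite labels.
> 4. Say that $k$ *survives* if no requested label among $U_1,\dots,U_{L_k}$ contradicts $\varphi_k$. Choose a surviving $k$ with the largest $L_k$, or any $k$ if none survives.
> 5. Let $\hat y_i$ be the label of $U_i$ if it was requested, and otherwise $\varphi_k(U_i)$, reading an abstention as $+1$.

The number of requests is at most $n/2+(d+1)b+\binom{d+1}2\le n$.

**Lemma 5.** For every $f\in\mathbb C$, $P$, and $\lambda\in\mathbb N$, with overwhelming probability, $L_{k^*}\ge\lambda n$ and $\hat y_i=f(U_i)$ for all $i\le L_{k^*}$. ⋄

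### 3.2 General Results

**Theorem 6.** Let $\mathbb C$ be a VC class.

(a) For every $\lambda\in\mathbb N$, there is a two-batch meta-algorithm that, given any passive algorithm achieving $\Lambda_p$, achieves for all $f\in\mathbb C$ and $P$
$$\Lambda_a(2\varepsilon,f,P)\le \Lambda_p(\varepsilon,f,P)/\lambda+O(\log(1/\varepsilon)).$$

(b) There is a two-batch algorithm achieving $\Lambda_a(\varepsilon,f,P)=o(1/\varepsilon)$ for all $f\in\mathbb C$ and $P$. ⋄

Part (a) follows at once by running the passive algorithm on $(U_i,\hat y_i)_{i\le\lambda n}$. Part (b) is proved in Appendix A.

It is tempting to let $\lambda$ grow slowly with $n$ in part (a). However, the safe rate of growth depends on the target, and one wrong label may ruin the output of an arbitrary passive algorithm. Section 5 shows that no two-batch method overcomes this difficulty.

## 4. A Universal Activizer with $d$ Extra Labels

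Although the safe sample size is unknown, we can list $d+1$ candidates for it. A set of $d$ points suffices to distinguish $d+1$ classifiers, as in Bondy's theorem (1972). If those points are taken in their order of arrival, their labels also select a classifier of small expected error.

> **Meta-Algorithm 1**
>
> Input: passive algorithm $\mathcal A_p$, label budget $n+d$
>
> 1. Run Label$(n)$.
> 2. On another $n^2$ fresh points, let $m_k$ be the length of the longest prefix on which $\varphi_k$ abstains at most $b/4$ times.
> 3. Let $h_k=\mathcal A_p\big((U_i,\hat y_i)_{i\le m_k}\big)$ for $k=0,\dots,d$.
> 4. Scan $2^n$ fresh points. Keep a point if it separates two of the $h_k$ that no previously kept point separates.
> 5. *(Third batch.)* Request the labels of the kept points.
> 6. Visit these points in order. Whenever the remaining classifiers disagree, discard those that are wrong. Return any remaining classifier.

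Each kept point strictly refines a partition of the $d+1$ classifiers, so the third batch has at most $d$ points.

**Theorem 7.** For every class of VC dimension $d$, Meta-Algorithm 1 is a universal activizer using two batches and $d$ extra labels. One may take $c=d+2$ in Definition 2. ⋄

The proof is in Appendix B.

## 5. A Negative Result

**Theorem 8.** Let $q\ge0$ and $p\ge17q+49$, and let $\mathbb C$ be the class of homogeneous linear separators in $\mathbb R^p$. There are a distribution $P$ and an empirical risk minimization algorithm $\mathcal A_p$ for $\mathbb C$ such that no algorithm using two batches and $q$ extra labels activizes $\mathcal A_p$. The failure occurs under $P$, even if the active algorithm is designed with full knowledge of $P$ and $\mathcal A_p$. ⋄

**Corollary 9.** For $d\ge49$, homogeneous linear separators in $\mathbb R^d$ have no two-batch universal activizer. The least number of extra labels that permits a universal activizer is greater than $(d-49)/17$ and at most $d$. ⋄

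The passive algorithm in Theorem 8 has a specially chosen rule for breaking ties. Some such feature is unavoidable: by Theorem 6(b), two batches improve on a passive algorithm wherever its label complexity is $\Omega(1/\varepsilon)$.

### 5.1 The Idea of the Construction

Consider first $q=0$. The target is revealed in stages, at widely separated sample sizes. Each stage has a small positive region, the *clue*, which the first batch sometimes misses. The clue determines the location of a second region, the *prize*, which may be positive or negative. A learner that identifies the clue in its second batch has no batch left in which to inspect the prize. It must guess.

The passive algorithm always guesses that the prize is positive, until its data show otherwise. The active learner can be wrong in two ways.

- Suppose it wrongly guesses negative at infinitely many stages. The passive algorithm is right at those stages as soon as it identifies the clue, which costs only a constant multiple of the active budget.
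- Suppose it wrongly guesses positive at infinitely many stages, on a target with finitely many positive prizes. The prizes then eventually lie in one region of fixed probability. Passive sampling refutes the wrong guess, again at a constant multiple of the active budget.

After each positive prize, later prizes move to a new region of smaller probability. This keeps the dimension bounded.

Since error is measured in expectation, the passive algorithm must miss the clue with much smaller probability than the first batch does. We therefore need regions that a carefully chosen set hits little better than a random one. Lower bounds for $\varepsilon$-nets provide them. The next lemma is a version of the rectangle construction of Pach and Tardos (2013), with an added separation property.

**Lemma 10.** For all large $k$, there are a set $E$ of size $k2^k$ and a family $Z$ of at most $4^k$ subsets of $E$ such that:

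1. $k/4\le|z|\le k$ for all $z\in Z$;
2. $|z\triangle z'|>k/100$ for distinct $z,z'\in Z$;
3. every $S\subseteq E$ with $|S|\le|E|/40$ is disjoint from some $z\in Z$;
4. there are points $p_z\in\mathbb Z^2$ and axis-parallel integer rectangles $R_e$ such that $e\in z$ if and only if $p_z\in R_e$. ⋄

### 5.2 The Distribution and the Targets

Fix $q$ and put $\kappa=1/(600(q+2))$. Choose $k_1\ge1/\kappa$ large enough for Lemma 10. Let the nondecreasing sequence $k_1,k_2,\dots$ take each integer value $k\ge k_1$ exactly $2^{5k}$ times. Let $(E_j,Z_j)$ be given by Lemma 10 with $k=k_j$.

**Letters.** For integers $B_j$ specified below, write $[B_j]=\{1,\dots,B_j\}$ and set
$$A_j=([B_j]\times Z_j)^2,\qquad H_j=\prod_{i<j}|A_i|,\qquad M_j=H_jB_j|E_j|.$$
Elements of $A_j$ are *letters*. The number $M_j$ is the sample size at which stage $j$ becomes visible. Fix maps with equal-sized fibers,
$$\tau_j:A_j\to\{1,2\}\times[B_j]\times E_j,\qquad \psi_j:[B_j]\to A_1\times\dots\times A_{j-1}.$$
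We call $\tau_j(x)$ the *type* of $x$. For a letter $a=(b_1,z_1,b_2,z_2)$ and $h\in\{1,2\}$, define the set of types
$$N_h(a)=\{h\}\times\{b_h\}\times z_h.$$

**States.** A *state* $u$ is a finite list of pairs $(j,a)$, with $a\in A_j$ and with increasing stages $j$. Each state has a weight $c_u$. The states whose last stage is $j$ share total weight $1/M_j$ equally, and the empty state receives the remaining weight.

Let $w_j$ be the minimum of $1/2$ and the weights of all nonempty states whose last stage is at most $j$. Starting from $M_0=1$, choose $B_j$ inductively to be a multiple of $2|E_j|H_j$ with
$$B_j\ge\big(2^{\,j+10k_j}M_{j-1}/w_{j-1}\big)^3.\tag{1}$$
The divisibility ensures that $\tau_j$ and $\psi_j$ exist. By (1), the empty state has weight at least $1/2$.

**The instance space.** There are $q+2$ disjoint parts, each of $P$-probability $1/(q+2)$. The *clue part* is $\Sigma=\prod_jA_j$ with the uniform product measure.

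The *prize parts*, numbered $\ell=0,\dots,q$, are copies of the set of infinite branches of the following tree. Its nodes are pairs $(u,\sigma)$, where $u$ is a state and $\sigma\in A_1\times\dots\times A_{j-1}$ for some $j\geq1$. The root is $(\emptyset,\emptyset)$. The node $(u,\sigma)$ has

- a *letter child* $(u,\sigma x)$ for every $x\in A_j$;
- if $j$ exceeds all stages in $u$, an *exit child* $(u+(j,a),\emptyset)$ for every $a=(b_1,z_1,b_2,z_2)\in A_j$ with $\psi_j(b_2)=\sigma$.

To sample a branch, choose a state $u$ with probability $c_u$, go to $(u,\emptyset)$, and then follow independent uniform letters. This defines $P$, which has no atoms.

**The targets.** A target is indexed by $\alpha\in\Sigma$ and bits $v_{j,\ell}$. Let $u_{j,\ell}$ be the state listing the pairs $(i,\alpha_i)$ with $i<j$ and $v_{i,\ell}=1$. Write $\alpha_j=(b_1,z_1,b_2,z_2)$.

- The *clue* of stage $j$ is
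$$\{x\in\Sigma:\ x_{<j}=\alpha_{<j},\ x_j\ne\alpha_j,\ \tau_j(x_j)\in N_1(\alpha_j)\cup N_2(\alpha_j)\}.$$
- The *prize* of stage $j$ in part $\ell$ is the set of branches passing through a node $(u_{j,\ell},\psi_j(b_2)x)$ with $\tau_j(x)\in N_1(\alpha_j)$.

The classifier $f_{\alpha,v}$ is positive on all clues and on the prizes with $v_{j,\ell}=1$. It is negative elsewhere. Its truncation $f^{(j)}$ uses only the stages up to $j$.

We record some probability estimates. A given prefix of length $j-1$, followed by a letter of a given type, has uniform probability $1/(2M_j)$. A prize receives mass only from its own state $u$ and from states whose last stage exceeds $j$. Hence each clue or prize of stage $j$ has probability at most $k_j/M_j$ within its part. Using (1), for two targets or truncations $g,g'$,
$$P(g\ne g')\le\begin{cases}4k_j/M_j&\text{if their stages before $j$ coincide,}\\ 4/B_{j+1}\le2^{-8k_j}w_j/M_j&\text{if their stages up to $j$ coincide.}\end{cases}\tag{2}$$
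A prize of stage $j$ with state $u$ is disjoint from all earlier positive prizes, and satisfies
$$P(\text{prize})\ge\frac{c_uk_j}{8(q+2)M_j}\ge\frac{2\kappa k_jc_u}{M_j}.\tag{3}$$

**Lemma 11.** There is a measurable map of this instance space into $\mathbb R^{17q+49}$ under which every $f_{\alpha,v}$ agrees almost everywhere with a homogeneous linear separator. ⋄

We identify each target with such a separator, padding with zeros in higher dimensions. An algorithm working on the image of $P$ can be run on the original space, so it suffices to argue there.

### 5.3 The Two Bounds

Given $m$ examples, $\mathcal A_p$ considers the finitely many targets that have a fixed default letter and zero bits at every stage after $m$. It sorts them lexicographically by
$$(\alpha_1,v_{1,0},\dots,v_{1,q},\alpha_2,v_{2,0},\dots),$$
placing $1$ before $0$ in each bit position. It returns the first one consistent with the sample. If there is none, it returns any empirical risk minimizer in $\mathbb C$.

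Set $\varepsilon_j=2^{-7k_j}/M_j$ and $n_j=\lfloor M_j/720\rfloor$. For $\theta\in(0,1]$, call stage $j$ of a target *$\theta$-easy* if $c_{u_{j,\ell}}\ge\theta$ for every $\ell$ with $v_{j,\ell}=0$.

**Lemma 12.** If stage $j$ of the target is $\theta$-easy, then $\mathcal A_p$ has expected error at most $\varepsilon_j$ for every sample size $m\ge20M_j/(\kappa\theta)$. ⋄

**Lemma 13.** For every algorithm using two batches and $q$ extra labels, there are a target $f_{\alpha,v}$, a constant $\theta>0$, and infinitely many $\theta$-easy stages $j$ at which its expected error with budget $n_j$ is at least $2^{k_j-2}\varepsilon_j$. ⋄

Lemmas 10–13 are proved in Appendix C.

**Proof of Theorem 8.** Let $\Lambda_p$ be the maximum of $\lceil\varepsilon^{-1/2}\rceil$ and the least label complexity achieved by $\mathcal A_p$. Given an active algorithm achieving $\Lambda_a$, take $f$ and $\theta$ from Lemma 13.

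By (1), $\varepsilon_j^{-1/2}\le M_j$. So along the stages of Lemma 13, Lemma 12 gives
$$\Lambda_p(\varepsilon_j,f,P)\le\lceil20M_j/(\kappa\theta)\rceil.$$
Since $\varepsilon_j\to0$, the label complexity is finite for every $\varepsilon$, and $(f,P)$ is nontrivial.

For any constant $c$, eventually $2^{k_j-2}>c$, and then
$$\Lambda_a(c\varepsilon_j,f,P)>\lfloor M_j/720\rfloor$$
along the same stages. The ratio of the two label complexities therefore does not tend to zero. ∎

## 6. Open Problems

- Which VC classes have a two-batch universal activizer? We have not optimized the dimension $49$, and do not know the answer for halfplanes. In particular, is a superlinear lower bound for $\varepsilon$-nets necessary for failure?
- How many extra labels are needed if they may be requested one at a time? Theorem 7 still gives $d$, but our linear lower bound uses the fact that they form one batch.
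- Can a third batch of $O(d)$ labels achieve a constant $c$ in Definition 2 that does not depend on $d$?
- How many batches are needed under uniform classification noise?

## Appendix A. Proofs Related to Section 3: Two Batches

**Proof of Lemma 4.** Let $s_k(r)$ be the probability that $\mathrm B(f,r)$ shatters a random $k$-tuple. Call a tuple *persistent* if it is shattered for every $r>0$. Persistent $k$-tuples have probability $s_k=\lim_{r\to0}s_k(r)$. We have $s_0=1$ and $s_{d+1}=0$.

Let $k=k^*$ be the largest index with $s:=s_k>0$. Fix $r>0$ with $s_k(r)\le1.1s$ and $s_{k+1}(r)\le\gamma s/5$. By the VC bound and Hoeffding's inequality, the following hold with overwhelming probability:

- $V\subseteq\mathrm B(f,r)$;
- at least $0.9sn$ of the tuples $T_i^k$ are persistent;
- at most $1.2sn$ of them are shattered by $\mathrm B(f,r)$;
- $\sum_iP\big(x:\mathrm B(f,r)\text{ shatters }(T_i^k,x)\big)\le0.4\gamma sn$.

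A persistent tuple is shattered by $2^k$ classifiers of arbitrarily small error. The probability that these all agree with $f$ on the labeled examples and on one further random point is arbitrarily close to one. Thus, almost surely, for almost every $x$, the set $V[(x,f(x))]$ shatters every persistent $T_i^k$.

Since $0.9sn\ge\frac34|I_k|$, the label $f(x)$ is $k$-plausible for almost every $x$. So $\varphi_k$ is almost nowhere wrong.

If both labels are plausible at $x$, then $V$ shatters $(T_i^k,x)$ for at least $|I_k|/2\ge0.45sn$ indices. By Markov's inequality, such $x$ have probability at most $0.4\gamma/0.45\le\gamma$. ∎

**Proof of Lemma 5.** Apply Lemma 4 with $\gamma=1/(64(d+1)\lambda)$, and condition on its event. The expected number of abstentions of $\varphi_{k^*}$ among $\lambda n$ fresh points is at most $b/8$. A Chernoff bound gives $L_{k^*}\ge\lambda n$ with overwhelming probability.

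Almost surely $\varphi_{k^*}$ makes no mistake on the $U_i$. It therefore survives, and the chosen index $k$ has $L_k\ge L_{k^*}$.

Suppose $\varphi_k$ predicts wrongly at some $i\le L_{k^*}$. If $\varphi_{k^*}$ abstains there, the label was requested, so $k$ does not survive. Otherwise the two rules predict opposite labels at $i$. Their first such disagreement has index at most $i$ and was requested. There $\varphi_{k^*}$ is right, so again $k$ does not survive.

Thus all predictions of $\varphi_k$ up to $L_{k^*}$ are correct, and its abstentions in that range were requested. ∎

**Proof of Theorem 6(b).** With budget $3n$, run three independent copies of Label$(n)$, merging their first batches and their second batches. In each copy, choose a classifier in $\mathbb C$ consistent with the longest possible prefix of $(U_i,\hat y_i)$. Return the majority vote. The analysis of the vote follows Aden-Ali, Høgsgaard, Larsen, and Zhivotovskiy (2024).

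Fix $\lambda$ and let $m=\lambda n$. For one copy, with output $\hat h$, let $G$ be the event that its first $m$ labels are correct. Put
$$\pi(x)=\Pr\big(G\text{ and }\hat h(x)\ne f(x)\big).$$
By independence, the vote has expected error at most $3\int\pi^2dP+3\Pr(G^c)$.

Let $R_i=\{2^{-i-1}<\pi\le2^{-i}\}$ and $\beta_i=P(R_i)$. On $G$, the classifier $\hat h$ agrees with $f$ on $U_1,\dots,U_m$. At least $m\beta_i/2$ of these points lie in $R_i$, except with probability $e^{-m\beta_i/8}$. Applying the VC bound to $P(\cdot\mid R_i)$ gives
$$2^{-i-1}\beta_i\le\int_{R_i}\pi\,dP\le\frac{C\ln(2+m\beta_i)}m,$$
where $C$ depends only on $d$. Hence $m\beta_i\le C'(i+1)2^i$, and
$$\int\pi^2dP\le\sum_{i\ge0}4^{-i}\beta_i\le C''/m.$$

By Lemma 5, $\Pr(G^c)$ is exponentially small. So $\limsup_n n\,\mathbb E[\mathrm{er}]\le3C''/\lambda$. The algorithm does not depend on $\lambda$, so its expected error is $o(1/n)$. ∎

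## Appendix B. Proofs Related to Section 4: The Activizer

**Lemma 14.** Conditionally on $h_0,\dots,h_d$, the output $\hat h$ of Steps 4–6 satisfies, for every $k$,
$$\mathbb E[\mathrm{er}(\hat h)]\le(d+1)\,\mathrm{er}(h_k)+d\,2^{-n}.\qquad\diamond$$

**Proof.** Let $\rho_l=P(h_l\ne h_k)$, and consider $l$ with $\rho_l>0$. Suppose $h_l$ is returned and some scanned point separates $h_l$ from $h_k$. The first such point is kept. The two classifiers agree on all earlier kept points, so both remain when it is visited. Since $h_l$ is not discarded, $h_k$ is wrong there.

That point is distributed as $P(\cdot\mid h_l\ne h_k)$. Therefore
$$\rho_l\Pr(h_l\text{ is returned})\le\mathrm{er}(h_k)+\rho_l(1-\rho_l)^{2^n}\le\mathrm{er}(h_k)+2^{-n}.$$
Now use $\mathrm{er}(h_l)\le\mathrm{er}(h_k)+\rho_l$ and sum over $l\ne k$. ∎

**Proof of Theorem 7.** Fix $f$, $P$, and $\lambda$. The Chernoff bound in the proof of Lemma 5 also shows that $m_{k^*}\ge\lambda n$ with overwhelming probability.

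We claim that $m_{k^*}\le L_{k^*}$ with overwhelming probability. Condition on the rules, and let $\beta$ be the abstention probability of $\varphi_{k^*}$.

- If $\beta n^2\le b/2$, then $L_{k^*}=n^2$ except with probability $e^{-\Omega(b)}$.
- Otherwise, let $t=\lfloor b/(2\beta)\rfloor<n^2$. The mean number of abstentions is at most $b/2$ on $t$ points, and at least $b/2$ on $t+1$ points. Chernoff bounds give $m_{k^*}\le t\le L_{k^*}$ except with probability $e^{-\Omega(b)}$.

Thus, with overwhelming probability, $h_{k^*}$ is trained on at least $\lambda n$ examples, all correctly labeled. The number $m_{k^*}$ is independent of the $U_i$. Whenever $n$ is large and $\lambda n\ge\Lambda_p(\varepsilon,f,P)$, it follows that
$$\mathbb E[\mathrm{er}(h_{k^*})]\le\varepsilon+e^{-cn}.$$

By Lemma 14, the least label complexity of Meta-Algorithm 1 satisfies
$$\Lambda_a((d+2)\varepsilon,f,P)\le\Lambda_p(\varepsilon,f,P)/\lambda+O(\log(1/\varepsilon)).$$
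For nontrivial $(f,P)$, the ratio to $\Lambda_p(\varepsilon,f,P)$ has limit superior at most $1/\lambda$. This holds for every $\lambda$. ∎

## Appendix C. Proofs Related to Section 5: The Negative Result

### C.1 Proof of Lemma 10

Let $E=\{0,1\}^k\times[k]$ be the set of directed edges of the hypercube, where $(x,i)$ leaves $x$ by flipping coordinate $i$. For vertices $s,t$, let $z(s,t)$ be the path from $s$ to $t$ that corrects the differing coordinates in increasing order.

The edge $(x,i)$ lies on this path exactly when
$$(s_i,\dots,s_k)=(x_i,\dots,x_k)\quad\text{and}\quad(t_1,\dots,t_i)=(x_1,\dots,x_{i-1},1-x_i).$$
Read $s$ as a binary integer with its last digit most significant, and $t$ with its first digit most significant. Each condition then describes an interval, which gives property 4.

**Many paths avoid any small set.** Fix $S$ with $|S|\le|E|/40$. Call an edge *blocked* if it or its reverse belongs to $S$. Start at a uniform vertex $s$. For $i=1,\dots,k$, flip coordinate $i$ with probability $1/2$ if that edge is unblocked, and otherwise stay. Let $t$ be the endpoint.

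Each step has a symmetric transition matrix, so the current vertex is always uniform. The expected number of blocked steps is therefore at most $k/20$. By the chain rule, $(s,t)$ has entropy at least $1.95k$ bits. Hence at least $2^{1.95k}$ pairs have paths avoiding $S$.

Call a path *long* if it has at least $k/4$ edges. At most $2^{1.82k}$ pairs have shorter paths. For large $k$, at least $2^{1.9k}$ long paths avoid $S$.

**Thinning the family.** Call two long paths *neighbors* if their symmetric difference has size at most $k/100$. A path counts as its own neighbor. Neighbors share an edge, and their sets of flipped coordinates differ in at most $k/100$ places. One edge and the set of flipped coordinates determine a path. Thus every neighborhood has size at most $k2^{0.081k}\le2^{0.1k}$.

Give the long paths independent uniform priorities. Let $Z$ contain each path that has the highest priority in its neighborhood. Properties 1 and 2 hold.

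Among the long paths avoiding a given $S$, we can greedily choose at least $2^{1.7k}$ with pairwise disjoint neighborhoods. These belong to $Z$ independently, each with probability at least $2^{-0.1k}$. So property 3 fails for this $S$ with probability at most $\exp(-2^{1.6k})$. There are at most $2^{k2^k}$ sets $S$, and a union bound completes the proof. ∎

### C.2 Proof of Lemma 11

The following lemma lets us nest infinitely many sign patterns in a fixed dimension.

**Lemma 15.** Consider a finitely branching rooted tree with no leaves. Suppose that at every node there are vectors $a_i,b_i\in\mathbb R^r$, indexed by the children, with $a_i\cdot b_{i'}\ne0$ for $i\ne i'$. Then there are continuous maps $w,x$ from the branches to $\mathbb R^{3r+2}$ such that, whenever branches $\beta,\beta'$ part at a node through children $i,i'$,
$$\operatorname{sign}\big(w(\beta)\cdot x(\beta')\big)=\operatorname{sign}(a_i\cdot b_{i'}).\qquad\diamond$$

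**Proof.** Number the children by integers and put
$$\tilde a_i=a_i\otimes(i^2,-2i,1),\qquad\tilde b_i=b_i\otimes(1,i,i^2).$$
Then $\tilde a_i\cdot\tilde b_{i'}=(i-i')^2\,a_i\cdot b_{i'}$.

We assign to each node $\nu$ two nonzero orthogonal vectors $w_\nu,x_\nu\in\mathbb R^{3r+2}$, and a closed ball around each. Begin with any such choice at the root. Given the choice at $\nu$, identify the orthogonal complement of $\{w_\nu,x_\nu\}$ isometrically with $\mathbb R^{3r}$. Give child $i$ the vectors
$$w_\nu+\delta\tilde a_i\quad\text{and}\quad x_\nu+\delta\tilde b_i,$$
with $\delta>0$ small enough that they lie in the interiors of the balls of $\nu$.

The first vector of child $i$ and the second vector of child $i'$ have inner product $\delta^2(i-i')^2a_i\cdot b_{i'}$. This is zero when $i=i'$, so the construction can continue. For $i\ne i'$ it has the required sign.

Choose the children's balls inside those of $\nu$, with at most half the radius, and small enough that these finitely many nonzero signs are constant on them. The limits along each branch define $w$ and $x$. ∎

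For an integer point $(s,t)$ and an integer rectangle $[s_0,s_1]\times[t_0,t_1]$, consider
$$1-5^{s-s_1-1}-5^{s_0-s-1}-5^{t-t_1-1}-5^{t_0-t-1}.$$
This is positive if the point lies in the rectangle, and negative otherwise. It is an inner product in $\mathbb R^5$ of a vector depending on the point with one depending on the rectangle.

Place $B_j$ copies of the configuration of Lemma 10 in disjoint squares. This represents the relation "$b=b'$ and $e\in z$" between pairs $(b,z)$ and $(b',e)$ with strict signs in $\mathbb R^5$.

**The clue part.** View $\Sigma$ as the branches of the tree of words. If $\alpha$ and $x$ first differ at position $j$, the label of $x$ is positive exactly when $\tau_j(x_j)\in N_1(\alpha_j)\cup N_2(\alpha_j)$. Using one block of five coordinates for each $h\in\{1,2\}$ represents this relation in $\mathbb R^{10}$. Lemma 15 gives dimension $32$.

**A prize part.** Associate with the target the branch through all the nodes $(u_{j,\ell},\emptyset)$. If these nodes are eventually constant, continue from the last one through arbitrary letter children.

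Another branch is labeled positive exactly when the following occurs at the node where the two part: the target takes the exit child for some $a$, and the other branch takes a letter child $x$ with $\tau_j(x)\in N_1(a)$. This is again a relation between points and rectangles. The target's letter children are assigned a point outside all the rectangles, and the other branch's exit children are assigned a rectangle containing none of the points. Lemma 15 gives dimension $17$.

In each part, only the target's own branch is left unspecified, and it has probability zero. Placing the parts in separate coordinate blocks gives dimension $32+17(q+1)=17q+49$. ∎

### C.3 Proof of Lemma 12

Fix the target $f=f_{\alpha,v}$. For each stage $i$ we define at most $4^{k_i+2}$ regions, called *tests*. Write $\alpha_i=(b_1,z_1,b_2,z_2)$.

**Tests for the letter.** Take $h\in\{1,2\}$, and let $D$ be either $z_h$ or $z_h\triangle z$ for some $z\in Z_i\setminus\{z_h\}$. Consider the letters with type in $\{h\}\times\{b_h\}\times D$. Remove $\alpha_i$ and split the rest into two groups, each containing at least a third of the original letters.

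Each group gives a test, consisting of the $x\in\Sigma$ with $x_{<i}=\alpha_{<i}$ and with $x_i$ in the group. Since $|D|>k_i/100$, this test has $P$-probability at least $\kappa k_i/M_i$.

Suppose another target has the same letters before stage $i$, but a different letter $a'$ at stage $i$. For some $h$ and $D$ as above,
$$\{h\}\times\{b_h\}\times D\subseteq N_h(\alpha_i)\triangle N_h(a').$$
One of the two corresponding groups omits $a'$. That target disagrees with $f$ throughout the resulting test.

**Tests for the bits.** For each $\ell$ with $v_{i,\ell}=0$, take the part of the stage-$i$ prize in part $\ell$ on which $f$ is negative. By (2) and (3), this test has probability at least $\kappa k_ic_{u_{i,\ell}}/M_i$.

**The error of the output.** Let $k=k_j$ and $m\ge20M_j/(\kappa\theta)$, so that $m\geq j$. The list used by $\mathcal A_p$ contains a target $f^\circ$ that coincides with $f$ through stage $m$. By (1) and (2), it is inconsistent with the sample with probability at most $m2^{-m}$.

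Suppose $f^\circ$ is consistent. The output then equals or precedes it in the list. If they differ, the first difference is either a letter, or a bit that is $1$ in the output and $0$ in $f^\circ$. If this difference is at a stage $i\le j$, the output is wrong throughout a test of stage $i$. The sample must have missed that test.

Tests of stages before $j$ have probability at least $w_{j-1}/M_{j-1}\ge M_j^{-1/3}$. Tests of stage $j$ have probability at least $\kappa k\theta/M_j$. Using (2), the expected error is at most
$$m2^{-m}+j\,4^{k+2}e^{-M_j^{2/3}}+4^{k+2}e^{-20k}\cdot\frac{4k}{M_j}+\frac{2^{-8k}}{M_j}.$$
The four terms correspond to $f^\circ$ being inconsistent, a first difference before stage $j$, a first difference at stage $j$, and agreement through stage $j$.

Since $M_j\ge2^{3j+30k}$, each term is at most $2^{-8k}/M_j$. Their sum is at most $\varepsilon_j$. ∎

### C.4 Proof of Lemma 13

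Let $\omega$ denote the unlabeled data and internal randomness of the active algorithm. We compare runs that use the same $\omega$ and different labelings. As is usual in fixed-target lower bounds (Antos and Lugosi, 1998), we choose the target at random. The letters $\alpha_j$ are independent and uniform. The bits are determined from them inductively, as follows.

Given the earlier stages and $\alpha_j$, let $g_r$, for $r\in\{0,\dots,q+1\}$, be the truncation $f^{(j)}$ obtained by setting $v_{j,\ell}=1$ exactly when $\ell\ge r$.

Call stage $j$ *successful* if there is an $r$ for which the algorithm, run on $g_r$ with budget $n_j$, returns a classifier $\hat h$ with
$$\Pr_\omega\big(P(\hat h\ne g_r)\ge2^{-k_j}/M_j\big)\ge2^{-5k_j}.\tag{4}$$
At a successful stage, set the bits according to the least such $r$. At any other stage, set all bits to zero.

**Step 1: the chance of success at one stage.** The first batch $Q_1$, with budget $n_j$, depends only on $\omega$. Let $K$ be the number of its points that lie in the clue part and have prefix $\alpha_{<j}$. Call stage $j$ *light* if $\mathbb E_\omega K\le4n_j/H_j$. Lightness depends only on $\alpha_{<j}$. By Markov's inequality it has probability at least $3/4$.

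Fix $\alpha_{<j}$ such that the stage is light and all the states $u_{j,\ell}$ have weight at least $2^{-k}$, where $k=k_j$. We claim that
$$\Pr(\text{stage $j$ is successful}\mid\alpha_{<j})\ge2^{-4k-3}.\tag{5}$$

Let $Q_2$ be the second batch in the run on $f^{(j-1)}$. Let $G$ be the event that $Q_1$ misses the clue of stage $j$, and $Q_1\cup Q_2$ misses all $q+1$ prizes of stage $j$.

With probability at least $1/2$ over $\omega$, we have $K\le8n_j/H_j$. Fix such an $\omega$, and write $\alpha_j=(b_1,z_1,b_2,z_2)$. Define three subsets of $E_j$, depending on $(b_1,b_2)$.

- For $h=1,2$, put $e\in S_h$ if $Q_1$ contains a point $x$ of the clue part with $x_{<j}=\alpha_{<j}$ and $\tau_j(x_j)=(h,b_h,e)$.
- Put $e\in S_3$ if $Q_1\cup Q_2$ contains a branch in some prize part $\ell$ passing through a node $(u_{j,\ell},\psi_j(b_2)x)$ with $\tau_j(x)=(1,b_1,e)$.

A point counted by $K$ contributes to $S_1$ or $S_2$ with probability $1/B_j$. A point in a prize part contributes to $S_3$ with probability at most $1/(H_jB_j)$. Hence
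$$\mathbb E_{b_1,b_2}\big[|S_1|+|S_2|+|S_3|\big]\le\frac{9n_j}{H_jB_j}\le\frac{|E_j|}{80}.$$

With probability at least $1/2$, the sum is at most $|E_j|/40$. In that case Lemma 10 provides a $z_1$ disjoint from $S_1\cup S_3$ and a $z_2$ disjoint from $S_2$. This pair is drawn with probability at least $16^{-k}$, and then $G$ occurs. Thus
$$\Pr_{\alpha_j,\omega}(G)\ge2^{-4k-2}.$$
It follows that at least a $2^{-4k-3}$ fraction of the letters $\alpha_j$ have $\Pr_\omega(G)\ge2^{-4k-3}$. Fix such a letter.

On $G$, every $g_r$ answers $Q_1$ as $f^{(j-1)}$ does, so every run requests $Q_2$ next. All the $g_r$ agree on $Q_2$, so the runs also share their third batch. That batch has at most $q$ points, and therefore omits some prize part $\ell$.

The labelings $g_\ell$ and $g_{\ell+1}$ differ only on the prize in that part. Their runs consequently return the same classifier. By (3), the prize has probability at least $2\cdot2^{-k}/M_j$, so that classifier is at distance at least $2^{-k}/M_j$ from one of the two labelings.

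Some fixed $r$ therefore incurs this error with probability at least $2^{-4k-3}/(q+2)\ge2^{-5k}$. This proves (5).

**Step 2: infinitely many successes.** Consider the block of $2^{5k}$ stages with $k_j=k$. By Markov's inequality, with probability at least $1/2$, at least half of these stages are light. By the reverse Fatou lemma, with probability at least $1/2$ this happens in infinitely many blocks. On that event,
$$\sum_{j\text{ light}}2^{-4k_j-3}=\infty.$$

Suppose that on this event there are only finitely many successes. The states are then eventually constant, so their weights eventually exceed $2^{-k_j}$. By (5), the conditional probabilities of success have infinite sum.

Lévy's extension of the Borel–Cantelli lemma states that, almost surely, adapted events occur infinitely often whenever their conditional probabilities have infinite sum. The supposed situation therefore has probability zero. So there are infinitely many successes with probability at least $1/2$.

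**Step 3: passing to the full target.** Let $f=f_{\alpha,v}$. Let $D_j$ be the probability, over $\omega$, that the run on $f^{(j)}$ with budget $n_j$ requests a point where $f\ne f^{(j)}$.

That run does not depend on the letters after stage $j$. Given $\alpha_{<i}$, a fixed point belongs to a clue or prize of stage $i$ with probability at most $1/B_i$, because this prescribes one of the indices $b_1,b_2$ in $\alpha_i$. Hence
$$\mathbb E D_j\le n_j\sum_{i>j}\frac1{B_i}\le2^{-j-5k_j-1}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $D_j\le2^{-5k_j-1}$ for all large $j$.

Fix an $\alpha$ with this property and with infinitely many successes. At each large successful stage, (2) and (4) show that the run on $f$ has expected error at least
$$2^{-5k_j-1}\cdot\frac{2^{-k_j}-2^{-8k_j}}{M_j}\ \ge\ \frac{2^{-6k_j-2}}{M_j}\ =\ 2^{k_j-2}\varepsilon_j.$$

**Step 4: choosing easy stages.** Let $r^*$ be the smallest value of $r$ used at infinitely many successful stages. Each part $\ell<r^*$ has only finitely many positive prizes, so it visits only finitely many states. Choose $\theta\in(0,1]$ no larger than any of their weights.

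At a successful stage using $r^*$, the zero bits are exactly those with $\ell<r^*$. All these infinitely many stages are therefore $\theta$-easy. ∎

## References

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu. Active learning polynomial threshold functions. arXiv:2201.09433, 2022.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12, 1972.

S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

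S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012. arXiv:1108.1766.

S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26, 2013.

L. Yang and S. Hanneke. Activized learning with uniform classification noise. *ICML*, 2013.
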